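# The Minimax Estimation–Efficiency Frontier for Sparse Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor may hold at most $k$ of $N$ assets and must choose them from $T$ past returns. We determine the smallest worst-case Sharpe-ratio loss she can achieve in a Gaussian approximate factor model with latent, possibly weak, factors. The answer is a closed formula. It is always exact in order, and its leading constant is exact when there is one factor or the per-period factor Sharpe ratio is at most one. A polynomial-time rule attains it. Where the bound of Chen, Deng, Quaini and Yuan (2026) is informative, their estimation term $\sqrt{k\log N/T}$ is replaced by a term of order $1/T$. Their sufficient condition for asymptotic efficiency is replaced by a much weaker one that is also necessary.

**Keywords:** Sparse portfolios; weak factors; minimax risk; Sharpe ratio; soft thresholding; dependent rounding.

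**JEL classification:** G11, C38, C55, C58.

## 1 Introduction

A limit on the number of holdings has two costs. Fewer assets leave more idiosyncratic risk undiversified, and the assets worth holding have to be identified from noisy data. How the second cost varies with the limit depends on how the portfolio is built. This paper asks how much of it no method can avoid: *what Sharpe ratio can be guaranteed with $k$ holdings, $N$ candidates and $T$ observations?*

The closest earlier work is Chen, Deng, Quaini and Yuan (2026), henceforth CDQY. They study the rule $\widehat w_k$ that maximizes sample mean–variance utility over portfolios with at most $k$ positions. For Gaussian returns whose factors have strength $s\asymp N^\zeta$, their Theorem 3 bounds its shortfall from the efficient Sharpe ratio by

$$\theta^*-\theta(\widehat w_k)=O_p\left(\sqrt{\frac{k\log N}{T}}+\frac{N^{1-\zeta}}{k}\right).\tag{1}$$

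Efficiency follows when $N^{1-\zeta}\ll k\ll T/\log N$. Balancing the two terms suggests $k\asymp(N^{1-\zeta}\sqrt{T/\log N})^{2/3}$. Since (1) is an upper bound for one rule, it leaves open whether either conclusion reflects a limit on what investors can learn.

**Preview of results.** Suppose there are $L$ factors with maximal Sharpe ratio $\vartheta$, and let $k=o(N)$. Define the *effective number of holdings*

$$K:=\frac{ks}{N}\tanh^2 h,\qquad h:=\sqrt{2(1+\vartheta^2)\,\frac{Ts}{N}\,\log\frac Nk}.\tag{2}$$

Theorem 1 shows that the minimax expected loss over all rules with at most $k$ holdings is given by

$$\mathcal F:=\vartheta\left(1-\sqrt{\frac{K}{1+K}}\right)+\frac{(L-1)(1+\vartheta^2)}{2\vartheta T}.\tag{3}$$

The ratio of the minimax loss to $\mathcal F$ tends to one if $L=1$, if $\vartheta\le1$, or if $h\to\infty$. In the remaining case we determine it up to an explicit constant factor. The loadings and the idiosyncratic covariance matrix are unknown, and neither needs to be sparse.

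This improves on (1) in three ways.

First, whenever (1) tends to zero we have $h\to\infty$, and the minimax loss has order $N^{1-\zeta}/k+(L-1)/T$. The estimation term involves neither $k$ nor $N$.

Second, efficiency is attainable if and only if

$$k\gg N^{1-\zeta}\qquad\text{and}\qquad kT\log(N/k)\gg N^{2(1-\zeta)}.$$

Thus more holdings can make up for a shorter sample. For $\zeta>1/2$, any $T\gg\log N$ suffices with a suitable $k=o(N)$, whereas (1) needs $T\gg N^{1-\zeta}\log N$.

Third, the logarithm works in the investor's favor. Choosing from a large pool raises the average exposure of the assets she selects.

We also find the exact order of the worst-case loss of $\widehat w_k$ itself. That rule does have an interior optimal cardinality, as CDQY argue, but the optimum follows a square-root law.

Several other papers bear on the problem. Ao, Li and Zheng (2019) approach mean–variance efficiency through an $\ell_1$-constrained regression. Fan, Weng and Zhou (2019) and Uematsu and Tanaka (2026) work with sparse population weights, while here the efficient portfolio may be dense. Bing et al. (2021) bound the prediction risk of principal component regression, which faces no cardinality limit. Giglio, Xiu and Zhang (2025) screen assets to recover weak factors. Lettau and Pelger (2020) show that mean returns help to estimate such factors, an effect that appears in (2) as the multiplier $1+\vartheta^2$. The second term of (3) is the familiar cost of estimating an $L$-asset tangency portfolio; see Pav (2014) and Kan, Wang and Zheng (2024). To our knowledge, neither the first term nor its order in short samples was previously known.

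The proofs borrow several ideas. Bounding feasible Sharpe ratios through posterior means follows Da, Nagel and Xiu (2024), who apply it to pricing errors. Soft thresholding and thresholds near $\sqrt{2\log(N/k)}$ come from sparse estimation (Donoho and Johnstone, 1994; Abramovich et al., 2006). Our sparsification combines Maurey's sampling argument (Pisier, 1981) with the rounding method of Bansal and Garg (2017) and Bansal (2019), a relative of balanced sampling (Deville and Tillé, 2004). The main new ingredient is Lemma 2, which shows that loadings of equal magnitude are least favorable for soft-threshold screening. Its proof is a sign-change argument in the tradition of Karlin (1968).

Section 2 describes the model, Section 3 states the results, and Section 4 constructs the optimal rule. Section 5 concludes. Notation and proofs are in the appendices.

## 2 Framework and Portfolio Rules

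### 2.1 Framework

Excess returns $r_1,\dots,r_T\in\mathbb R^N$ satisfy

$$r_t=\alpha+Bf_t+\varepsilon_t,\qquad f_t\sim\mathcal N(\nu,I_L),\qquad \varepsilon_t\sim\mathcal N(0,\Sigma_0),$$

where all $f_t$ and $\varepsilon_t$ are independent. Only returns are observed. Their mean and covariance are $\mu=\alpha+B\nu$ and $\Sigma=BB^\top+\Sigma_0$. Let $D$ be the diagonal part of $\Sigma_0$.

**Assumption 1** (Approximate factor markets). *Fix $L\ge1$, $\vartheta>0$ and $\kappa\ge2$, and let $1\le s\le\kappa N$. The market belongs to the class $\mathcal P$ of all $(\alpha,B,\nu,\Sigma_0)$ such that*

$$\|\nu\|=\vartheta,\qquad \kappa^{-1}I\preceq\Sigma_0\preceq\kappa I,\qquad sI\preceq B^\top D^{-1}B\preceq\kappa sI,\qquad \alpha^\top\Sigma_0^{-1}\alpha\le\kappa/s.$$

Consider a market satisfying Assumptions 1–4 of CDQY, with fixed factor moments and a nonzero premium. After its factors are normalized, it lies in such a class with $s\asymp N^\zeta$. Our condition on pricing errors is weaker than theirs, which forces $\alpha^\top\Sigma_0^{-1}\alpha=O(N^{-2})$.

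**Assumption 2** (Large markets and sparse holdings). *As $N\to\infty$, we have $k\to\infty$, $k/N\to0$, $s\to\infty$ and $T/\log N\to\infty$.*

In particular, $k$ may be much larger than $T$.

### 2.2 Sparse Rules and Their Losses

Write $\theta(w):=w^\top\mu/\sqrt{w^\top\Sigma w}$, with $\theta(0):=0$. Let $\theta^*$ be its maximum over all $w$, and $\theta_k^*$ its maximum over $\|w\|_0\le k$.

A *$k$-sparse rule* is a possibly randomized function $\widetilde w$ of the sample with $\|\widetilde w\|_0\le k$. The *minimax frontier* is

$$\mathcal R_k:=\inf_{\widetilde w}\ \sup_{\mathcal P}\ \mathbb E\big[\theta^*-\theta(\widetilde w)\big].$$

One such rule is the plug-in portfolio of CDQY,

$$\widehat w_k\in\operatorname*{argmax}_{\|w\|_0\le k}\ \widehat U(w),\qquad \widehat U(w):=w^\top\widehat\mu-\tfrac12w^\top\widehat\Sigma w,$$

where $\widehat\mu$ and $\widehat\Sigma$ are the sample moments. Risk aversion is set to one because it does not affect Sharpe ratios.

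Losses will be expressed through

$$\Psi(v):=1-(1+v)^{-1/2}.$$

This is the fraction of the factor Sharpe ratio lost by a portfolio whose idiosyncratic variance is $v$ times its systematic variance. The first term of (3) equals $\vartheta\Psi(1/K)$.

## 3 Efficiency and Estimation Losses

We begin with the loss under known moments. We then bound the loss of every rule from below and match that bound.

### 3.1 Efficiency Loss

**Proposition 1** (Worst-case efficiency loss). *Under Assumptions 1 and 2,*

$$\sup_{\mathcal P}\,(\theta^*-\theta_k^*)\sim\vartheta\,\Psi\!\left(\frac{N}{ks}\right).$$

This supplies the constant and a matching lower bound for Theorem 2 of CDQY. An investor who knows the market has $ks/N$ effective holdings in the worst case.

### 3.2 Unavoidable Estimation Risk

**Proposition 2** (Lower bound for all sparse rules). *Under Assumptions 1 and 2, $\mathcal R_k\ge(1-o(1))\,\mathcal F$.*

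For intuition, let each loading on the priced factor be $\pm\sqrt{s/N}$ with a random sign. Even with the factors observed, the investor sees each sign only through a normal statistic $Y_i$ with mean $\pm\gamma$, where $\gamma^2\approx(1+\vartheta^2)Ts/N$. The posterior mean of the sign is $\tanh(\gamma Y_i)$. When signals are weak, the $k$ most extreme statistics have size about $\sqrt{2\log(N/k)}$. The selected assets therefore deliver a fraction $\tanh h$ of the exposure available under known signs.

### 3.3 The Minimax Frontier

Section 4 constructs a $k$-sparse rule $\widehat w^{\,\circ}$. It uses $L$ and $k$, but not $s$, $\vartheta$ or $\kappa$. Set

$$\chi:=\begin{cases}1,&\text{if }L=1,\text{ or }\vartheta\le1,\text{ or }h\to\infty,\\[2pt] (1+\vartheta^2)^2/(4\vartheta^2),&\text{otherwise.}\end{cases}$$

**Proposition 3** (Attainability). *Under Assumptions 1 and 2, if $\liminf K>0$, then*

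$$\sup_{\mathcal P}\mathbb E\big[\theta^*-\theta(\widehat w^{\,\circ})\big]\le(1+o(1))\left\{\vartheta\,\Psi\!\left(\frac{\chi}{K}\right)+\frac{(L-1)(1+\vartheta^2)}{2\vartheta T}\right\}.$$

Propositions 2 and 3 give the main result.

**Theorem 1** (Minimax estimation–efficiency frontier). *Under Assumptions 1 and 2, with $K$ and $\mathcal F$ as in (2) and (3),*

$$(1-o(1))\,\mathcal F\le\mathcal R_k\le(\chi+o(1))\,\mathcal F.$$

*In particular, if $L=1$, or $\vartheta\le1$, or $h\to\infty$, then*

$$\mathcal R_k\sim\vartheta\left(1-\sqrt{\frac K{1+K}}\right)+\frac{(L-1)(1+\vartheta^2)}{2\vartheta T}.$$

The theorem also covers cases in which the loss does not vanish. When $\chi=1$ and $K\to K_0<\infty$, the best guarantee is the fraction $\sqrt{K_0/(1+K_0)}$ of the efficient Sharpe ratio.

**Remark 1** (Magnitudes). *The parameter $\vartheta$ is measured per period, so with monthly data $\vartheta\le1$ allows annualized Sharpe ratios up to 3.46. When $K$ is large, learning the loadings multiplies the efficiency loss by $\coth^2h$. This is about 4.68, 1.72 and 1.08 at $h=0.5$, $1$ and $2$. These figures are asymptotic, and some remainders in our proofs decay only like a power of $1/\log(N/k)$.*

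### 3.4 Portfolio Complexity and Comparative Statics

**Corollary 1** (Rates and asymptotic efficiency). *Under Assumptions 1 and 2,*

$$\mathcal R_k\asymp\min\left\{1,\ \frac N{ks}+\frac{N^2}{ks^2\,T\log(N/k)}+\frac{L-1}T\right\}.$$

*Hence $\mathcal R_k\to0$ if and only if $k\gg N/s$ and $kT\log(N/k)\gg(N/s)^2$. In that case, if $\chi=1$,*

$$\mathcal R_k\sim\underbrace{\frac{\vartheta N}{2ks}}_{\text{Efficiency loss}}+\underbrace{\frac{\vartheta N}{2ks\sinh^2h}}_{\text{Learning the loadings}}+\underbrace{\frac{(L-1)(1+\vartheta^2)}{2\vartheta T}}_{\text{Allocating across factors}}.$$

By definition, a larger budget cannot increase $\mathcal R_k$. The formula says how quickly it helps. The elasticity of $K$ with respect to $k$ is $1-2h/\{\log(N/k)\sinh 2h\}$, which tends to one. Doubling the budget therefore roughly halves the sum of the first two terms, even when $k$ exceeds $T$.

### 3.5 Implications for the Plug-in Rule

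The plug-in rule behaves differently, because it uses additional positions to fit noise in sample means. The next result does not require Assumption 2.

**Proposition 4** (Exact order for the plug-in rule). *Let Assumption 1 hold. Suppose $k\le N$, $ks/N\to\infty$ and $\Delta^2:=k\log(eN/k)/T\to0$. There are positive constants $c,C,C_1$, depending only on $(L,\vartheta,\kappa)$, with the following properties.*

*(a) For large $N$, $\sup_{\mathcal P}\mathbb E[\theta^*-\theta(\widehat w_k)]\le C\{\Delta^2+N/(ks)\}$.*

*(b) If $\Delta^2\ge C_1N/(ks)$, then $\inf_{\mathcal P}\mathbb P\{\theta^*-\theta(\widehat w_k)\ge c\Delta^2\}\to1$.*

*Consequently, if also $k/N\to0$, the worst-case expected loss has exact order $\Delta^2+N/(ks)$.*

Part (a) improves (1) for the same rule. It is the portfolio analogue of the fast rate for best subset regression (Raskutti, Wainwright and Yu, 2011), as the regression representation of Britten-Jones (1999) would suggest. Part (b) shows that the overfitting occurs in every market of the class.

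**Remark 2** (Optimal plug-in cardinality). *Let $s\asymp N^\zeta$ and $N^{1-\zeta}\log N\ll T\le N^{1+\zeta-\epsilon}$ for some $\epsilon>0$. Over the range $N^{1-\zeta}\ll k\ll\min\{N,T/\log N\}$, the order in Proposition 4 is minimized at*

$$k\asymp\sqrt{N^{1-\zeta}\,T/\log N},$$

*where it equals $(N^{1-\zeta}\log N/T)^{1/2}$. The smaller cardinality obtained by balancing (1) gives the larger worst-case loss $(N^{1-\zeta}\log N/T)^{1/3}$.*

## 4 Computational Implementation: Screening and Rounding

The optimal rule first builds a portfolio with the desired factor exposures and low gross exposure. It then reduces that portfolio to $k$ names without changing its estimated exposures.

### 4.1 Rounding under Exposure Constraints

**Lemma 1** (Sparse rounding). *Let $z\in\mathbb R^M$ and $A\in\mathbb R^{M\times L}$. Let $k'$ be an integer such that $j:=\lceil\sqrt{k'}\rceil$ satisfies $L+2<j<k'$. There is a random vector $w$ with $\|w\|_0\le k'$, $A^\top w=A^\top z$, $\mathbb Ew=z$ and*

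$$\mathbb V(w)\preceq\frac{j}{j-L-2}\cdot\frac{\|z\|_1}{k'-j}\,\operatorname{diag}(|z_1|,\dots,|z_M|).$$

### 4.2 Construction of the Rule

Let $\operatorname{soft}(y,u):=\operatorname{sign}(y)(|y|-u)_+$ and $\ell:=\log(N/k)$. Set

$$\delta:=\max\left\{\ell^{-1/2},\ k^{-1/4},\ (\log N/T)^{1/4}\right\},\qquad \lambda:=(1-2\delta)\sqrt{2\ell}.$$

Split the sample into three blocks of lengths $n$, $n$ and $m$, where $n:=\lceil\delta T\rceil$ and $m:=T-2n$. Since $\delta\to0$, the third block contains almost all the data.

1. **Factor proxies.** Let $\widehat V$ contain the $L$ leading left singular vectors of the $N\times n$ return matrix of block 1. Let $J$ index the $\lceil\delta k\rceil$ assets with the largest sample variances in that block. In blocks 2 and 3, set $g_t:=\widehat V^\top r_t+\delta^{-1/2}\xi_t$, where the $\xi_t$ are simulated independent $\mathcal N(0,I_L)$ vectors.

2. **Regressions.** Regress $r_t$ on $(1,g_t)$ in block 2. Record the $N\times L$ slope matrix $\widehat\Gamma$ and the unbiased residual variances $\widetilde\sigma_i^2$. Run the same regression in block 3 and record its unbiased residual variances $\widehat\sigma_i^2$. From the sample mean and unbiased sample covariance of $g_t$ in block 3, form $\widehat\nu:=\widehat\Sigma_g^{-1}\widehat\mu_g$.

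3. **Screening.** Let $R\in\mathbb R^{N\times m}$ and $G\in\mathbb R^{L\times m}$ contain the returns and proxies of block 3. Using $G$ alone, choose a $1/N$-net of the unit sphere in its row space, with at most $(3N)^L$ points. For each net point $a$, put $y=Ra$ and form two candidate portfolios,
$$z_i=\mathbf 1\{i\notin J\}\,\frac{\operatorname{soft}(y_i,\lambda\widehat\sigma_i)}{\widetilde\sigma_i^2},\qquad z_i'=\mathbf 1\{i\in J\}\,y_i.$$
Let $\mathcal Z$ be the set of all nonzero candidates, each rescaled to have length one in the norm
$$\|z\|_\diamond:=k^{-1/2}\sum_{i\notin J}\widetilde\sigma_i|z_i|+\delta^{-1}\|z\|.$$

4. **Matching exposures.** Solve the linear program
$$\min\ \sum_{z\in\mathcal Z}|p_z|\qquad\text{subject to}\qquad\sum_{z\in\mathcal Z}p_z\,\widehat\Gamma^\top z=\widehat\nu,\tag{4}$$
and put $\widehat z:=\sum_zp_zz$.

5. **Rounding.** Apply Lemma 1 to $(\widetilde\sigma_i\widehat z_i)_{i\notin J}$, with $k'=k-|J|$ and the matrix whose rows are $\widehat\Gamma_i/\widetilde\sigma_i$. Divide the resulting coordinates by $\widetilde\sigma_i$ and keep the weights $\widehat z_i$ for $i\in J$. The result is $\widehat w^{\,\circ}$.

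If a step is undefined or infeasible, the rule returns zero. Otherwise $\|\widehat w^{\,\circ}\|_0\le k$ and $\widehat\Gamma^\top\widehat w^{\,\circ}=\widehat\nu$.

The simulated noise prevents the proxies from absorbing the idiosyncratic risk of individual assets. The set $J$ removes the need to assume bounded loadings. Apart from linear algebra, the rule solves one linear program and at most $N$ semidefinite feasibility problems. All have polynomial size for fixed $L$.

## 5 Concluding Remarks

In Gaussian factor markets, the unavoidable cost of a cardinality limit is summarized by the effective number of holdings $K$. Learning the loadings reduces it from $ks/N$ by the factor $\tanh^2h$. The remaining estimation cost is that of an $L$-asset problem. The plug-in rule pays an additional cost that grows with $k$, and a different rule avoids that cost.

One case of the leading constant remains open. When $L\ge2$, $\vartheta>1$ and $h$ stays bounded, our bounds differ by at most the factor $\chi$. We have also not determined the frontier for $k$ proportional to $N$, for dependent or heavy-tailed returns, or for pricing errors large enough to be worth trading. The finite-sample performance of the rule has not been tested.

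## A Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathbb V$ a covariance matrix, and $\varphi$ the standard normal density. We write $a\sim b$ for $a/b\to1$, and $B_i$ for the $i$th row of $B$. Constants $c,C>0$ may change between occurrences and may depend on $(L,\vartheta,\kappa)$. Remainders in upper bounds are uniform over $\mathcal P$.

Throughout, $\ell=\log(N/k)$ and $\tau:=Ts/N$, so $h^2=2(1+\vartheta^2)\tau\ell$.

A bound holds *with overwhelming probability* (w.o.p.) if, for any fixed $p$, its constants can be chosen so that it fails with probability $O(N^{-p})$. Polynomially many such bounds may be imposed at once.

## B Proofs

### B.1 Tools

We use standard Gaussian concentration for Lipschitz functions and sample moments, together with three cited results.

**(T1) Sub-isotropic directions** (Bansal and Garg, 2017; see Bansal, 2019, Theorem 2.5). Let $\mathcal W\subset\mathbb R^j$ be a subspace of dimension at most $L+1$, with $j>L+2$. There is a nonzero $U\succeq0$ that annihilates $\mathcal W$ and satisfies $U\preceq\frac j{j-L-2}\operatorname{diag}(U)$.

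**(T2) Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015, Theorem 1(i)). Let $\zeta_1,\dots,\zeta_M$ be jointly Gaussian vectors, each standard normal, with joint covariance at most $\rho I$. For nonnegative measurable $F_i$,

$$\mathbb E\prod_iF_i(\zeta_i)\le\prod_i\big(\mathbb EF_i(\zeta_i)^\rho\big)^{1/\rho}.$$

We need the following consequence. Suppose $W_i$ is a function of $\zeta_i$ and $\sum_i\mathbb E|W_i|^j\le\frac{j!}2vb^{j-2}$ for all $j\ge2$. Bernstein's bound (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) gives $\sum_i\log\mathbb Ee^{t(W_i-\mathbb EW_i)}\le vt^2/\{2(1-bt)\}$ for $0<t<1/b$. By (T2), the log moment generating function of the centered sum obeys the same bound with $(\rho v,\rho b)$ in place of $(v,b)$. Hence

$$\mathbb P\Big\{\sum_i(W_i-\mathbb EW_i)>\sqrt{2\rho v\Lambda}+\rho b\Lambda\Big\}\le e^{-\Lambda}.\tag{5}$$

**(T3) Local asymptotic minimax theorem** (van der Vaart, 1998, Theorem 8.11). Suppose an i.i.d. model indexed by $a$ is differentiable in quadratic mean at $0$, with nonsingular information $\mathcal I$. For any estimators $\widehat a$ and any bowl-shaped loss $\mathsf l$,

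$$\sup_{\mathcal H\text{ finite}}\ \liminf_{T\to\infty}\ \max_{a\in T^{-1/2}\mathcal H}\mathbb E_a\,\mathsf l\big(\sqrt T(\widehat a-a)\big)\ge\mathbb E\,\mathsf l\big(\mathcal N(0,\mathcal I^{-1})\big).$$

Randomized estimators are covered by appending an independent uniform variable to each observation.

**A Sharpe-ratio inequality.** Let $x=B^\top w\ne0$, let $\phi$ be the angle between $x$ and $\nu$, and put $\Psi_w:=\Psi(w^\top\Sigma_0w/\|x\|^2)$. Then

$$\theta(w)=\vartheta(1-\Psi_w)\cos\phi+\frac{\alpha^\top w}{\sqrt{w^\top\Sigma w}}.\tag{6}$$

By Cauchy–Schwarz, the last term is at most $\sqrt{2\kappa\Psi_w/s}$ in absolute value, and $\theta^{*2}\le\vartheta^2+\kappa/s$. Therefore

$$\theta^*-\theta(w)\le\vartheta\Psi_w+\vartheta(1-\cos\phi)+C\big(1/s+\sqrt{\Psi_w/s}\big).\tag{7}$$

If $\alpha=0$ and $\Sigma_0=I$, then $\theta^{*2}=\nu^\top B^\top(I+BB^\top)^{-1}B\nu\ge\vartheta^2s/(1+s)$, so

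$$\theta^*\ge\vartheta-\vartheta/s.\tag{8}$$

The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(v)\asymp\min\{v,1\}$. Under Assumption 2, $1/s$ is negligible relative to $\Psi(N/(ks))$, and hence relative to $\Psi(1/K)$.

### B.2 Rounding and Screening Lemmas

*Proof of Lemma 1.* By changing signs, assume $z\ge0$ and $z\ne0$. Put $a=\|z\|_1/(k'-j)$. Start from $w=z$, and call coordinate $i$ free if $0<w_i<a$.

While at least $j$ coordinates are free, choose $j$ of them. Apply (T1) to the span of the all-ones vector and the columns of $A$, restricted to those coordinates. Write $U=\sum_lv_lv_l^\top$ with $v_l\ne0$. Let $-\gamma_l^-<0<\gamma_l^+$ be the step lengths along $v_l$ at which one of the chosen coordinates first reaches $0$ or $a$. The centered distribution on these two values has variance $\gamma_l^-\gamma_l^+$. Draw $l$ with probability proportional to $1/(\gamma_l^-\gamma_l^+)$, and take that centered step along $v_l$.

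Each step has conditional mean zero and conditional covariance proportional to $U$. It preserves $A^\top w$ and $\sum_iw_i$, and it reduces the number of free coordinates. The process therefore stops within $M$ steps. Orthogonality of martingale increments gives $\mathbb V(w)\preceq\frac j{j-L-2}\operatorname{diag}\mathbb V(w)$.

A coordinate that moves stays in $[0,a]$, so $\mathbb V(w_i)\le az_i$. At the end, fewer than $j$ coordinates are free and at most $k'-j$ are at least $a$. □

**Lemma 2** (Equal magnitudes are least favorable). *Let $u>0$ and $Z\sim\mathcal N(0,1)$. Define $q(b):=\mathbb E\operatorname{soft}(b+Z,u)$ and $p(b):=\mathbb E|\operatorname{soft}(b+Z,u)|$. For any real $b_1,\dots,b_M$ with root mean square $\bar b>0$,*

$$\frac{\sum_ib_iq(b_i)}{\sum_ip(b_i)}\ge\frac{\bar b\,q(\bar b)}{p(\bar b)}\ge\bar b\tanh(u\bar b).$$

*Proof.* The function $A(b):=\mathbb E(b+Z-u)_+$ is increasing, with $q(b)=A(b)-A(-b)$ and $p(b)=A(b)+A(-b)$. For $b\ge0$ and $y\ge u$, we have $\varphi(y-b)\ge e^{2ub}\varphi(y+b)$. Thus $A(b)\ge e^{2ub}A(-b)$, which gives the second inequality.

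The ratio $\varrho(b):=bq(b)/p(b)$ is increasing on $[0,\infty)$, because $A(b)/A(-b)$ is. Put $\varrho_0=\varrho(\bar b)$ and $\gamma=p(\bar b)\varrho'(\bar b)/(2\bar b)\ge0$. The even function

$$H(b):=bq(b)-\varrho_0p(b)-\gamma(b^2-\bar b^2)$$

satisfies $H(\bar b)=H'(\bar b)=0$. It suffices to show $H\ge0$, since summing over the $b_i$ then gives the first inequality.

Gaussian integration by parts gives $H(b)=\mathbb EF(|b+Z|)$, where

$$F(y)=(y-\varrho_0)(y-u)_+-\mathbf 1\{y>u\}-\gamma(y^2-1-\bar b^2).$$

Differentiating $\mathbb P(|b+Z|>y)$ in $b$ yields

$$H'(b)=2e^{-b^2/2}\int_0^\infty\sinh(by)\,\varphi(y)\,dF(y).$$

The signed measure $dF$ has density $-2\gamma y$ on $(0,u)$, an atom $-1$ at $u$, and density $2(1-\gamma)y-u-\varrho_0$ on $(u,\infty)$. If $\gamma\ge1$, this would force $H'(\bar b)<0$. Hence $\gamma<1$, and there is $y_0\ge u$ such that $dF\le0$ on $(0,y_0]$ and $dF\ge0$ on $(y_0,\infty)$.

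Since $x\coth x$ is increasing, $\sinh(by)/\sinh(by_0)$ decreases in $b$ when $y<y_0$ and increases in $b$ when $y>y_0$. Therefore $e^{b^2/2}H'(b)/\sinh(by_0)$ is nondecreasing on $(0,\infty)$. It vanishes at $\bar b$, so $\bar b$ minimizes $H$. □

The next lemma allows correlated noise and estimated thresholds.

**Lemma 3** (Screening). *Let $(Z_i,\zeta_i)\in\mathbb R\times\mathbb R^d$, $i\le M$, be the rows of a matrix with independent $\mathcal N(0,\mathsf C)$ columns, where $\mathsf C$ is a correlation matrix with $\|\mathsf C\|\le\rho$. Let $2\le\lambda\le\sqrt d$ and $0<\delta\le1/2$. Let $u_i/\lambda$ be the projection of $\|\zeta_i\|/\sqrt d$ onto $[1-\delta,1+\delta]$. For fixed $b_i$ with root mean square $\bar b>0$, define*

$$X_i=\operatorname{soft}(b_i+Z_i,u_i),\qquad S=\sum_ib_i\mathbb EX_i,$$

$$\Pi=M\,\mathbb P(|Z_1|>u_1),\qquad\psi=\bar b\tanh\big((1-\delta)\lambda\bar b\big).$$

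*Fix $c_i\in[1-\delta,1+\delta]$. If $\Lambda\ge1$ and $\lambda^2\rho\Lambda\le\delta^2\Pi\min\{1,\bar b^2\}$, then with probability at least $1-5e^{-\Lambda}$,*

$$\sum_ic_ib_iX_i\ge(1-C\delta)S,\qquad\psi\|X\|_1\le(1+C\delta)S,\qquad\psi\|X\|\le\frac{C\lambda S}{\sqrt\Pi}.$$

*Proof.* **Step 1 (means).** The $u_i$ have a common law, and $u_i$ is independent of $Z_i$. Averaging Lemma 2 over that law gives $\psi\,\mathbb E\|X\|_1\le S$.

For a fixed threshold $u$, we have $q'(b)=\mathbb P(|b+Z|>u)\ge\mathbb P(|Z|>u)$. The second moment of $\operatorname{soft}(b+Z,u)$ has derivative $2q(b)$ in $b$. At $b=0$ it is at most $\mathbb E[Z\operatorname{soft}(Z,u)]=\mathbb P(|Z|>u)$. Writing $S_i=b_i\mathbb EX_i$ and averaging over $u$, we obtain

$$S_i\ge(\Pi/M)b_i^2,\qquad\mathbb EX_i^2\le\Pi/M+2S_i.\tag{9}$$

Thus $S\ge\Pi\bar b^2$ and $\mathbb E\|X\|^2\le V:=\Pi+2S$. Since $\psi\le\min\{\bar b,\lambda\bar b^2\}$, these bounds and the hypothesis on $\Lambda$ give

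$$\psi\le\lambda S/\Pi,\qquad\psi^2V\le2\lambda^2S^2/\Pi,\qquad\lambda^2\rho\Lambda\le\delta^2\min\{\Pi,S\}.\tag{10}$$

**Step 2 (coordinates with $|b_i|\le4\lambda$).** For $j\ge2$, integration by parts in $Z_i$ gives

$$\mathbb E|X_i|^{j+2}\le\mathbb E\big[(b_i+Z_i)X_i|X_i|^j\big]\le|b_i|\,\mathbb E|X_i|^{j+1}+(j+1)\mathbb E|X_i|^j.$$

Using $2|b_iX_i|\le b_i^2+X_i^2$, we get $\mathbb E|X_i|^{j+2}\le(b_i^2+2j+2)\mathbb E|X_i|^j$. By induction, $\mathbb EX_i^{2j}\le j!(4\lambda)^{2j-2}\mathbb EX_i^2$. Cauchy–Schwarz then gives

$$\mathbb E|X_i|^j\le\tfrac{j!}2(4\lambda)^{j-2}\,\mathbb EX_i^2.$$

Also, (9) implies $b_i^2\mathbb EX_i^2\le C\lambda^2S_i$. Apply (5) to $-c_ib_iX_i$ and to $|X_i|$ over these coordinates. Except with probability $2e^{-\Lambda}$, the two sums exceed their means by at most

$$C\big(\lambda\sqrt{\rho\Lambda S}+\lambda^2\rho\Lambda\big)\qquad\text{and}\qquad C\big(\sqrt{\rho\Lambda V}+\lambda\rho\Lambda\big).\tag{11}$$

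**Step 3 (the other coordinates).** If $|b_i|>4\lambda$, then $S_i\ge b_i^2/2$, because $|X_i-b_i-Z_i|\le2\lambda$. Every $X_i$ is a $\sqrt2$-Lipschitz function of its row. The two sums over these coordinates are therefore $C\sqrt S$-Lipschitz. By Gaussian concentration, they also obey (11), except with probability $2e^{-\Lambda}$. Similarly, $\|X\|\le\sqrt V+C\sqrt{\rho\Lambda}\le C\sqrt V$, except with probability $e^{-\Lambda}$.

By (10), the quantities in (11) are at most $C\delta S$ and $C\delta S/\psi$. Finally, $\sum_ic_iS_i\ge(1-\delta)S$ because every $S_i\ge0$. The three claims follow. □

### B.3 Proofs of the Main Results

*Proof of Proposition 1.* Put $z=D^{-1}B(B^\top D^{-1}B)^{-1}\nu$. Then $B^\top z=\nu$ and $z^\top Dz\le\vartheta^2/s$, so $\|D^{1/2}z\|_1^2\le N\vartheta^2/s$. Apply Lemma 1 to $D^{1/2}z$ and $D^{-1/2}B$, and undo the scaling. Some realization $w$ satisfies

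$$\|w\|_0\le k,\qquad B^\top w=\nu,\qquad w^\top\Sigma_0w\le\frac Cs+(1+o(1))\frac{\vartheta^2N}{ks}.\tag{12}$$

This construction needs only $k\to\infty$. The upper bound follows from (7).

For the lower bound, take $\alpha=0$, $\Sigma_0=I$ and $\nu=\vartheta e_1$. Let $B^\top B=sI$, with every entry of the first column equal to $\sqrt{s/N}$. For a $k$-sparse unit vector $w$, the exposure $x=B^\top w$ satisfies $x_1^2\le ks/N$, and $\theta(w)\le\vartheta|x_1|/\sqrt{1+x_1^2}$. Now use (8). □

*Proof of Proposition 2.* Fix a small $\epsilon>0$ and any sequence of $k$-sparse rules.

**Step 1 (a family of markets).** Let $X\in\{-1,1\}^{N\times L}$ have independent uniform entries, and put $\beta^2=(1+\epsilon)s/N$. For $a\in\mathbb R^{L-1}$ of order $T^{-1/2}$, set

$$\nu_a=\begin{pmatrix}\sqrt{\vartheta^2-\|a\|^2}\\a\end{pmatrix},\qquad A_a=\begin{pmatrix}1&0\\-\frac{\vartheta}{1+\vartheta^2}a&I_{L-1}\end{pmatrix},\qquad B=\beta XA_a.$$

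Take $\nu=\nu_a$, $\alpha=0$ and $\Sigma_0=I$. Since $B^\top B=(1+\epsilon)s(I+o_p(1))$, this market belongs to $\mathcal P$ with probability tending to one. Returns are $r_t=\beta X\widetilde f_t+\varepsilon_t$, where $\widetilde f_t=A_af_t$.

Normalize the output $w$ of the rule to unit length unless it is zero, and put $x=\beta X^\top w$.

**Step 2 (attainable exposure).** Condition on the returns, all $\widetilde f_t$, columns $2,\dots,L$ of $X$, and the rule's randomization. The signs $X_{i1}$ are then independent with means $\tanh(\gamma Y_i)$. Here $Y_i=\gamma X_{i1}+Z_i$ is the sufficient statistic for asset $i$, the $Z_i$ are unconditionally independent standard normals, and

$$\gamma^2=\beta^2\sum_t\widetilde f_{t1}^2=(1+\epsilon)(1+\vartheta^2)\,\tau\,(1+o_p(1)).$$

The conditional variance of $x_1$ is at most $\beta^2$. By Cauchy–Schwarz and concavity of $v\mapsto\tanh^2\sqrt v$,

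$$|x_1|\le\beta\sqrt k\tanh(\gamma\bar Y)+O_p(\beta),\qquad\bar Y^2:=\frac1k\max_{|I|=k}\sum_{i\in I}Y_i^2.$$

Since $\mathbb E(Z_i^2-2\ell)_+\le2e^{-\ell}=2k/N$, the mean of the $k$ largest $Z_i^2$ is at most $2\ell+O_p(1)$. Hence $\bar Y\le\gamma+(1+o_p(1))\sqrt{2\ell}$.

If $\gamma\le\ell^{1/4}$, the first summand is negligible. Otherwise $\tanh(\gamma\sqrt{2\ell})\to1$. In both cases, concavity of $\tanh$ gives $\tanh(\gamma\bar Y)\le(\sqrt{1+\epsilon}+o_p(1))\tanh h$. Considering $\tau\le1$ and $\tau>1$ separately also gives $\beta^2\le C(1/T+K/k)$.

Consequently, on an event $\mathcal A$ of probability tending to one, the market is in $\mathcal P$ and

$$|x_1|\le(1+2\epsilon)\sqrt K+\epsilon.\tag{13}$$

Losses are nonnegative, so the worst-case expected loss is at least $\mathbb E[(\theta^*-\theta(w))\mathbf 1_{\mathcal A}]$. By (8), replacing $\theta^*$ with $\vartheta$ in this lower bound costs only $o(\mathcal F)$. Passing to subsequences leaves two cases.

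**Step 3 ($L=1$ or $K$ bounded).** Take $a=0$. Then $\theta(w)\le\vartheta|x_1|/\sqrt{1+x_1^2}$. The logarithmic derivative of $1-v/\sqrt{1+v^2}$ is at most $C/(1+v)$ in absolute value for $v\ge0$. Thus (13) gives

$$\vartheta-\theta(w)\ge(1-C\epsilon)\,\vartheta\Psi(1/K)\qquad\text{on }\mathcal A.$$

The second term of $\mathcal F$ is zero or negligible, so this suffices.

**Step 4 ($L\ge2$ and $K\to\infty$).** Let $\phi$ be the angle between $B^\top w=A_a^\top x$ and $\nu_a$, with $\phi=\pi/2$ if $x=0$. Choose $\eta=\eta(\epsilon)>0$ so that, for large $T$, $\cos\phi\ge1-\eta$ implies $\|B^\top w\|\le(1+\epsilon)|x_1|$. In that case (13) gives $\Psi_w\ge(1-C\epsilon)\Psi(1/K)$. If instead $\cos\phi<1-\eta$, then $\vartheta-\theta(w)\ge\vartheta\eta$. By (6), for any fixed $M$ and large $T$,

$$\vartheta-\theta(w)\ge(1-C\epsilon)\,\vartheta\big[\Psi(1/K)+\min\{1-\cos\phi,\ M/T\}\big]\qquad\text{on }\mathcal A.\tag{14}$$

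Define $\widehat a=\vartheta(x_2,\dots,x_L)^\top/x_1$, with $\widehat a=0$ if $x_1=0$. When $1-\cos\phi\le M/T$, the unit vector $B^\top w/\|B^\top w\|$ equals $e_1+O(T^{-1/2})$. Its last $L-1$ coordinates then equal $\widehat a/\vartheta+O(1/T)$. Its squared distance from $\nu_a/\vartheta$ is $2(1-\cos\phi)$. Therefore

$$\min\{T(1-\cos\phi),M\}\ge\min\left\{\frac{T\|\widehat a-a\|^2}{2\vartheta^2},M\right\}-o(1).\tag{15}$$

The laws of $X$ and the $\varepsilon_t$ do not depend on $a$, so $\widehat a$ is a randomized estimator based on $\widetilde f_1,\dots,\widetilde f_T$. In this smooth Gaussian model, the first coordinate has zero score at $a=0$. Given that coordinate, the others are normal with identity covariance and mean $a\{1-\vartheta\widetilde f_{t1}/(1+\vartheta^2)\}$. The information at zero is therefore

$$\mathbb E\left(1-\frac{\vartheta\widetilde f_{t1}}{1+\vartheta^2}\right)^2I_{L-1}=\frac{I_{L-1}}{1+\vartheta^2}.$$

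By (T3), we can choose $M$ and a finite $\mathcal H$ with the following property. For all large $T$, some $a\in T^{-1/2}\mathcal H$ makes the expectation of the left side of (15) at least $(1-\epsilon)(L-1)(1+\vartheta^2)/(2\vartheta^2)$. That variable is bounded, so restricting it to $\mathcal A$ changes its expectation by $o(1)$. Substitute in (14) and let $\epsilon\downarrow0$. □

*Proof of Proposition 3.* Put $\tau_1=\min\{\tau,1\}$ and

$$\omega:=\delta^{-2}\left(\frac1s+\frac N{Ts^2}\right).$$

We have $c\le K\le C(ks/N)\min\{1,\tau\ell\}$, and hence $k\tau\ge cT$. The definition of $\delta$ then gives, for every fixed $p$,

$$K\omega\le C\ell^2e^{-\ell}=o(\delta^p),\qquad 1\le s\omega\le\frac2{\delta^2\tau_1},\qquad\frac{s\omega}{\delta k}\to0,\qquad\frac{\log N}n\le\delta^3.\tag{16}$$

We also have

$$\log N\le Ck\ell\tau_1^2.\tag{17}$$

For $\tau\le1$, this follows from $cT\le TK\le Ck\tau^2\ell$. For $\tau>1$, it follows from $\log N=\ell+\log k$.

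**Step 1 (principal components).** Write the block-1 return matrix as $R_1=BF+Z$, where $Z$ has columns $\alpha+\varepsilon_t$. Let $P$ project onto the column space of $B$, and put $t_0=\operatorname{tr}((I-P)\Sigma_0)\le\kappa N$. W.o.p.,

$$FF^\top\succeq\tfrac n2I,\qquad\|PZ\|\le C\sqrt n,\qquad\|Z^\top(I-P)Z-t_0I\|\le C(\sqrt{Nn}+n).$$

For the last bound, apply Bernstein's inequality for weighted chi-squares on a $1/4$-net of the unit sphere in $\mathbb R^n$. The terms involving $\alpha$ contribute $O(n)$ because $\|\alpha\|\le C$. By (16), $\sqrt{Nn}+n=o(ns)$.

Now $R_1^\top R_1=R_1^\top PR_1+Z^\top(I-P)Z$, and the $L$th eigenvalue of the first summand is at least $cns$. By Weyl's inequality, every unit $v$ in the leading $L$-dimensional eigenspace of $R_1^\top R_1$ satisfies $\|R_1v\|^2\ge t_0+cns$. Since $\|(I-P)R_1v\|^2=t_0+o(ns)$, it follows that $\|PR_1v\|^2\ge cns$.

Every unit $u$ in the column space of $\widehat V$ has the form $R_1v/\|R_1v\|$. Hence $\|Pu\|^2\ge cns/(ns+N)$, while $\|B^\top u\|^2\ge cs\|Pu\|^2$. Thus $Q:=\widehat V^\top B$ is invertible and

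$$\|Q^{-1}\|^2\le C\left(\frac1s+\frac N{ns^2}\right)\le C\delta\omega.\tag{18}$$

W.o.p., all block-1 sample variances are within a factor of two of their population values. Since $\sum_i\|B_i\|^2\le Cs$, the choice of $J$ implies

$$\max_{i\notin J}\|B_i\|^2\le C\{1+s/(\delta k)\}=o(1/\omega).\tag{19}$$

From now on, condition on a first block satisfying (18) and (19).

**Step 2 (returns given the proxies).** Replacing $g_t$ by $Q^{-1}g_t$ changes neither the row space of $G$, nor the residuals, nor the constraints in the last two steps of the rule. For the analysis we may therefore write

$$g_t=f_t+\eta_t,\qquad\eta_t=W^\top(\alpha+\varepsilon_t)+\delta^{-1/2}Q^{-1}\xi_t,\qquad W=\widehat VQ^{-\top}.$$

Each of $\|W\|^2$, $\|\alpha\|^2$, $\|\mathbb E\eta_t\|$ and $\|\mathbb V(\eta_t)\|$ is $O(\omega)$. The proxies thus have moments $\mu_g=\nu+O(\omega)$ and $\Sigma_g=I+O(\omega)$. Moreover,

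$$\mathbb E[r_t\mid g_t]=B\big(g_t-\mathbb E[\eta_t\mid g_t]\big)+\big(\alpha+\mathbb E[\varepsilon_t\mid g_t]\big).\tag{20}$$

Here $\mathbb E[\eta_t\mid g_t]$ is affine in $g_t$ with coefficients of norm $O(\omega)$. The last bracket is affine with coefficients of norm $O(\sqrt\omega)$.

Let $\Omega=\mathbb V(r_t\mid g_t)$. Conditioning also on $f_t$ bounds $\Omega$ below, and using the predictor $Bg_t$ bounds it above:

$$\frac{\Sigma_0}{1+\kappa\delta}\preceq(\Sigma_0^{-1}+\delta\widehat V\widehat V^\top)^{-1}\preceq\Omega\preceq\mathbb V(\varepsilon_t-B\eta_t).$$

Together with (19), this gives

$$\|\Omega\|\le Cs\omega,\qquad\operatorname{tr}\Omega\le CN,\qquad\max_{i\notin J}|\Omega_{ii}/D_{ii}-1|\to0.\tag{21}$$

The correlation matrix of $\Omega$ has norm at most $\rho:=C/(\delta^2\tau_1)$. By chi-square concentration and (16), w.o.p. all ratios $\widetilde\sigma_i^2/\Omega_{ii}$ and $\widehat\sigma_i^2/\Omega_{ii}$ equal $1+o(\delta)$.

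**Step 3 (one screening direction).** Condition also on $G$ and the $\widetilde\sigma_i$. W.o.p., $GG^\top/m=I+\nu\nu^\top+o(1)$. For unit $a$ in the row space of $G$, (20) gives

$$Ra\sim\mathcal N\big(\sqrt m\,\beta(a),\Omega\big),\qquad\beta(a)=Bv(a)+O(\sqrt\omega),\qquad v(a)=Ga/\sqrt m+O(\omega),$$

where $v$ is linear in $a$. The vector $Ra$ is independent of the block-3 regression residuals. Also, $1-o(1)\le\|v(a)\|\le\sqrt{1+\vartheta^2}+o(1)$.

We claim that w.o.p., for every net point $a$, one of its two candidates satisfies

$$\frac{\beta(a)^\top z}{\|z\|_\diamond}\ge(1-o(1))\,\|v(a)\|\sqrt{\frac{ks}N}\,\tanh\big(\|v(a)\|\sqrt{2\tau\ell}\big).\tag{22}$$

Fix $a$ and omit it from the notation.

*Case 1: $\sum_{i\in J}\beta_i^2/D_{ii}\le\delta s$.* Apply Lemma 3 to the assets outside $J$, with

$$b_i=\sqrt m\,\beta_i/\sqrt{\Omega_{ii}},\qquad c_i=\Omega_{ii}/\widetilde\sigma_i^2,\qquad d=m-L-1,\qquad\Lambda=C\log N.$$

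The vector $\zeta_i$ consists of the standardized residuals of asset $i$, written in an orthonormal basis of the residual space. Assumption 1 and (21) give $\bar b^2\ge(1-o(1))\|v\|^2\tau$.

Since $(1+\delta)\lambda\le(1-\delta)\sqrt{2\ell}$, the normal tail bound gives

$$\Pi\ge cN\ell^{-1/2}e^{-(1-\delta)\ell}\ge ck\,\ell^{-1/2}e^{\sqrt\ell}.$$

The hypothesis of the lemma therefore holds, because (17) implies

$$\frac{\lambda^2\rho\Lambda}{\delta^2\Pi\min\{1,\bar b^2\}}\le\frac{C\ell\log N}{\delta^4\Pi\tau_1^2}\le\frac{C\ell^4k}\Pi\to0.$$

W.o.p., the projections defining the $u_i$ are inactive, so the first candidate is $z_i=c_iX_i/\sqrt{\Omega_{ii}}$. The lemma yields

$$\beta^\top z\ge\frac{(1-C\delta)S}{\sqrt m},\qquad\|z\|_\diamond\le\frac S{\psi\sqrt k}\left(1+C\delta+\frac{C\lambda}\delta\sqrt{\frac k\Pi}\right).$$

The ratio is at least $(1-o(1))\psi\sqrt{k/m}$, which proves (22).

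*Case 2: otherwise.* Now $\|\beta_J\|^2\ge c\delta s$. Use the second candidate. By (21) and Gaussian concentration, w.o.p.

$$\beta^\top z'\ge\sqrt m\|\beta_J\|^2-C\|\beta_J\|\sqrt{s\omega\log N}\ge\tfrac12\sqrt m\|\beta_J\|^2,$$

$$\|z'\|^2\le2m\|\beta_J\|^2+C(N+s\omega\log N)\le C(m\|\beta_J\|^2+N).$$

Hence $(\|z'\|_\diamond/\beta^\top z')^2\le C\delta^{-2}\omega=o(1/K)$. The right side of (22) is $O(\sqrt K)$, so the claim again holds.

**Step 4 (all directions).** Let $u\in\mathbb R^L$ be a unit vector at angle $\phi$ from $\nu$. There is a unit $a$ for which $v(a)$ is a positive multiple of $u$. Uniformly in $u$,

$$\|v(a)\|^2=\frac{1+o(1)}{u^\top(I+\nu\nu^\top)^{-1}u}=\frac{(1+o(1))(1+\vartheta^2)}{1+\vartheta^2\sin^2\phi}.$$

Let $a'$ be a net point within $1/N$ of $a$. Every $z\in\mathcal Z$ has $\|z\|\le\delta$ and $\|B^\top z\|\le C\sqrt N$. Thus $v(a)^\top B^\top z=\beta(a')^\top z+o(1)$. Since $K\ge c$, (22) gives

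$$\max_{z\in\mathcal Z}u^\top B^\top z\ge(1-o(1))\sqrt{\frac{ks}N}\,\tanh\frac h{\sqrt{1+\vartheta^2\sin^2\phi}}.$$

By concavity of $\tanh$, the right side is at least $(1-o(1))\sqrt{K/(1+\vartheta^2\sin^2\phi)}$. If $h\to\infty$, it is $(1-o(1))\sqrt K$.

When $L=1$, $\sin\phi=0$. In general, the maximum of $\cos^2\phi\,(1+\vartheta^2\sin^2\phi)$ is $1$ for $\vartheta\le1$ and $(1+\vartheta^2)^2/(4\vartheta^2)$ for $\vartheta>1$. In every case, for all $u\in\mathbb R^L$,

$$\max_{z\in\mathcal Z}|u^\top B^\top z|\ge(1-o(1))\sqrt K\,\max\left\{\frac{|u^\top\nu|}{\vartheta\sqrt\chi},\ c\|u\|\right\}.\tag{23}$$

**Step 5 (the linear program and rounding).** Least squares is linear in the response, so $\widehat\Gamma=BA+H$. Here $A$ and $H$ are the block-2 slope matrices of $f_t$ and $\varepsilon_t$ on $(1,g_t)$. W.o.p., the sample covariance of $g_t$ is $I+o(1)$ and that of $\eta_t$ is $O(\omega)$. Hence $\|A-I\|\le C\sqrt\omega$.

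Given block 1 and the block-2 proxies, $H$ is Gaussian and independent of both the block-2 residuals and block 3. It is therefore conditionally independent of $\mathcal Z$. For fixed $z$, the vector $H^\top z$ has mean of norm at most $C\sqrt\omega\|z\|$ and covariance at most $C\|z\|^2I/n$. A union bound and (16) show that w.o.p.

$$\|H^\top z\|\le\delta\|z\|\qquad\text{for all }z\in\mathcal Z\text{ and all coordinate vectors }z.\tag{24}$$

Also, $\widehat\nu=\nu+o(1)$ w.o.p. Apply (23) at $Au$. The term $c\|u\|$ absorbs the errors from $A$, $H$ and $\widehat\nu$, leaving

$$\max_{z\in\mathcal Z}|u^\top\widehat\Gamma^\top z|\ge(1-o(1))\sqrt{K/\chi}\;|u^\top\widehat\nu|/\vartheta\qquad\text{for all }u.$$

By the separating hyperplane theorem, the convex hull of $\{\pm\widehat\Gamma^\top z:z\in\mathcal Z\}$ contains $(1-o(1))\sqrt{K/\chi}\,\widehat\nu/\vartheta$. Thus (4) is feasible, with value at most $(1+o(1))\vartheta\sqrt{\chi/K}$. The triangle inequality and (24) give

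$$\|\widehat z\|_\diamond^2\le(1+o(1))\vartheta^2\chi/K,\qquad\|H^\top\widehat z\|^2=o(1/K).$$

Write $w=\widehat w^{\,\circ}$, and let $\mathbb E_\circ$ denote expectation over the rounding alone. Lemma 1 and (21) yield

$$\mathbb E_\circ\,w^\top\Sigma_0w\le\kappa\|\widehat z\|^2+\frac{1+o(1)}k\Big(\sum_{i\notin J}\widetilde\sigma_i|\widehat z_i|\Big)^2\le(1+o(1))\frac{\vartheta^2\chi}K.\tag{25}$$

The same covariance bound, with (24) applied to the rows of $H$, gives $\mathbb E_\circ\|H^\top w\|^2=o(1/K)$. Since $x:=B^\top w=A^{-\top}(\widehat\nu-H^\top w)$ and $\omega=o(1/K)$,

$$\mathbb E_\circ\|x-\widehat\nu\|^2=o(1/K).\tag{26}$$

**Step 6 (the Sharpe ratio).** The preceding events can be arranged to fail with total probability $O(N^{-2})=o(1/K)$. By (26) and Markov's inequality, there is an event $\mathcal A$ of probability $1-o(1/K)$ on which they all hold and $x=\nu+o(1)$. Losses are bounded by $2\theta^*\le C$, so $\mathcal A^c$ contributes $o(1/K)$.

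On $\mathcal A$ we use (7). Jensen's inequality and (25) give

$$\mathbb E[\Psi_w\mathbf 1_{\mathcal A}]\le(1+o(1))\Psi(\chi/K).$$

The last term of (7) therefore contributes $o(1/K)$. If $L=1$, the angle term vanishes on $\mathcal A$.

For $L\ge2$, let $P_\perp$ project onto the orthogonal complement of $\nu$. On $\mathcal A$, the angle term equals $(1+o(1))\|P_\perp x\|^2/(2\vartheta)$. Put $\nu_g=\Sigma_g^{-1}\mu_g=\nu+O(\omega)$ and $\varsigma=\widehat\mu_g-\widehat\Sigma_g\nu_g$, so that $\widehat\nu-\nu_g=\widehat\Sigma_g^{-1}\varsigma$. The vector $\varsigma$ is centered, and Gaussian sampling gives

$$\mathbb V(\varsigma)=\frac{\Sigma_g}m+\frac{(\nu_g^\top\Sigma_g\nu_g)\Sigma_g+\mu_g\mu_g^\top}{m-1}=\frac{(1+\vartheta^2)I+\nu\nu^\top+o(1)}T.$$

We may include $\widehat\Sigma_g=I+o(1)$ in $\mathcal A$. On that event,

$$\|P_\perp x\|\le\|P_\perp\varsigma\|+o(1)\|\varsigma\|+C\omega+\|x-\widehat\nu\|.$$

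Minkowski's inequality and (26) now give

$$\mathbb E\big[\|P_\perp x\|^2\mathbf 1_{\mathcal A}\big]\le(1+o(1))\frac{(L-1)(1+\vartheta^2)}T+o(1/K).$$

Since $\Psi(\chi/K)\asymp1/K$, adding the contributions proves the proposition. □

*Proof of Theorem 1.* The lower bound is Proposition 2. For the upper bound, it suffices to consider subsequences on which $\liminf K>0$ or $K\to0$. In the first case, use Proposition 3 and $\Psi(\chi/K)\le\chi\Psi(1/K)$. In the second, $\mathcal F\to\vartheta$, and the zero portfolio loses $\theta^*\le\vartheta+o(1)$. □

*Proof of Corollary 1.* For the rate, use $\Psi(v)\asymp\min\{v,1\}$ and $\coth^2h\asymp1+h^{-2}$. For the expansion, use $\Psi(v)\sim v/2$ as $v\to0$ and $\coth^2h=1+\sinh^{-2}h$. □

*Proof of Proposition 4.* The hypotheses imply $k,s\to\infty$. Write $\|d\|_\Sigma^2=d^\top\Sigma d$, $w_*=\Sigma^{-1}\mu$, $\xi=\widehat\mu-\widehat\Sigma w_*$ and $b^2=N/(ks)$.

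**Step 1 (upper bound).** Let $w_0$ be the portfolio in (12) for the budget $\lfloor k/2\rfloor$, and put $d_0=w_0-w_*$. Then $\theta(w_0)\to\vartheta$, so $\theta^*\to\vartheta$. Moreover,

$$\|d_0\|_\Sigma^2=\theta^{*2}-\vartheta^2-2\alpha^\top w_0+w_0^\top\Sigma_0w_0\le Cb^2.$$

Consider the subspaces spanned by $w_*$ and $k$ coordinate vectors. There are at most $(eN/k)^k$ of them, each of dimension at most $k+1$. Gaussian mean and covariance concentration, with a union bound, give an event of probability $1-Ce^{-k}$ on which

$$|\xi^\top d|\le C\Delta\|d\|_\Sigma,\qquad\tfrac12\|d\|_\Sigma^2\le d^\top\widehat\Sigma d\le2\|d\|_\Sigma^2\tag{27}$$

for every $d$ in any of these subspaces. Define

$$\mathcal Q(d):=\widehat U(w_*+d)-\widehat U(w_*)=\xi^\top d-\tfrac12d^\top\widehat\Sigma d.$$

For $\widehat d=\widehat w_k-w_*$, optimality gives $\mathcal Q(\widehat d)\ge\mathcal Q(d_0)$. By (27), $\|\widehat d\|_\Sigma\le C(\Delta+b)$.

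The Sharpe loss is $\theta^*(1-\cos\phi)$, where $\phi$ is the angle between $\widehat w_k$ and $w_*$ in the $\Sigma$ inner product. It is therefore at most $C(\Delta^2+b^2)$ on this event. Since $e^{-k}\le1/k\le\kappa b^2$, part (a) follows.

**Step 2 (a direction that fits noise).** Form $N'=\lfloor N/(L+1)\rfloor$ disjoint groups of $L+1$ assets. On group $i$, choose a unit vector $v_i$ with $B^\top v_i=0$. Let $j=\lfloor k/(8L+8)\rfloor$, and consider the vectors $j^{-1/2}\sum_{i\in I}v_i$ with $|I|=j$. Each has $\Sigma$-norm at most $\sqrt\kappa$.

By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there are at least $\exp\{cj\log(N'/j)\}$ such sets whose pairwise symmetric differences have size at least $j/2$. The corresponding vectors are separated by a constant in $\Sigma$-norm. Let $\widehat v$ maximize $v^\top(\widehat\mu-\mu)$ among them. Sudakov's inequality bounds the expected maximum below by $c\Delta$, while its standard deviation is $O(T^{-1/2})=o(\Delta)$.

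The vector $\widehat v$ is independent of $\widehat\Sigma$, so $\widehat v^\top(\widehat\Sigma-\Sigma)w_*=O_p(T^{-1/2})$. Hence $\xi^\top\widehat v\ge c_1\Delta$ with probability tending to one.

**Step 3 (lower bound).** The portfolio $w_0+c_2\Delta\widehat v$ has at most $k$ positions. By (27),

$$\mathcal Q(\widehat d)\ge\mathcal Q(d_0+c_2\Delta\widehat v)\ge(c_1c_2-2\kappa c_2^2)\Delta^2-C(\Delta b+b^2).$$

Choose $c_2$ small and then $C_1$ large. If $\Delta^2\ge C_1b^2$, it follows that $\xi^\top\widehat d\ge\mathcal Q(\widehat d)\ge c\Delta^2$.

Write $\widehat d=\gamma w_*+d_\perp$, with $d_\perp$ orthogonal to $w_*$ in the $\Sigma$ inner product. Step 1 gives $|\gamma|\le C\Delta$, and $\xi^\top w_*=O_p(T^{-1/2})=o_p(\Delta)$. Since (27) applies to $d_\perp$, we obtain $\|d_\perp\|_\Sigma\ge c\Delta$ with probability tending to one. Then

$$\theta^*-\theta(\widehat w_k)\ge\frac{\theta^*}2\sin^2\phi=\frac{\theta^*\|d_\perp\|_\Sigma^2}{2\|\widehat w_k\|_\Sigma^2}\ge c\Delta^2.$$

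All bounds are uniform over $\mathcal P$, which proves (b).

If $k/N\to0$, Assumption 2 holds, and Proposition 1 bounds the worst-case loss below by $cb^2$. Combining this with (a) and (b) gives the final assertion. □
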